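\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dc}{\operatorname{dc}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\hinge}{\operatorname{hinge}}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ccal}{\mathcal C}
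\newcommand{\Tcal}{\mathcal T}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exponential Distribution-Free Separation\\ Between Learned and Fixed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-trained neural networks were recently shown to have an advantage over every fixed feature map, even when they must succeed under all input distributions. For a network with runtime $R$, the strongest of these results gives a class of dimension complexity $\exp(\exp(\Omega(\sqrt{\log R})))$. We raise this to $\exp(R^{\Omega(1)})$, which is optimal up to the power of $R$.

We construct classes on $\{0,1\}^d$ with dimension complexity $2^{\Omega(d^{1/3})}$ that a fully connected two-layer ReLU network learns to error $\varepsilon$, under every distribution, in time polynomial in $d$ and $1/\varepsilon$. Training consists of one plain gradient step on the hidden layer followed by SGD on the output layer. With a third layer and a suitable entrywise independent initialization, the same guarantee holds for single-example SGD on all parameters with one constant step size.
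\end{abstract}

\section{Introduction}\label{sec:intro}

How much can a neural network gain by learning its features when nothing is assumed about the input distribution? The usual benchmark is the \emph{dimension complexity} $\dc(\Hcal)$ of a binary class $\Hcal$ \citep{BenDavid}. This is the least $p$ for which some map $\varphi$ into $\R^p$ admits, for each $h\in\Hcal$, a vector $w$ with $h(x)\ip{w}{\varphi(x)}>0$ at every input $x$. \citet{FKS} asked whether a class that a natural network learns distribution-free in time $R$ must have dimension complexity $O(R)$.

The answer is no. \citet{Barzilai} trained a two-layer network by a noisy signSGD step followed by projected SGD, and obtained $\dc(\Hcal)\ge R^{\Omega((\log R)^{1/3})}$. \citet{CLW} then treated ordinary SGD on Gaussian-initialized networks of logarithmic depth. Their bounds, $\dc(\Hcal)\ge N^{N^3}$ and $\log R=\Theta(\log^2N)$ with $N=\lfloor d^{1/120}\rfloor$, amount to $\dc(\Hcal)\ge\exp(\exp(\Omega(\sqrt{\log R})))$. In both works the class has dimension complexity $2^{d^{\Omega(1)}}$ on $d$ input bits, but the runtime is superpolynomial in $d$. This leaves a quantitative question:
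\begin{center}
\emph{Can a randomly initialized network learn a class of \textbf{exponential} dimension complexity\\ in \textbf{polynomial} time, under every input distribution?}
\end{center}
Some restriction on the network is needed here. Networks whose wiring and initial weights encode an algorithm can simulate Gaussian elimination, and so learn parities \citep{AbbeSandon,AbbeKMSS}. Our networks are fully connected and have two or three layers, and each weight matrix and bias vector starts with i.i.d.\ entries.

\paragraph{Our contribution.}
We answer the question affirmatively, with a runtime that is also polynomial in $1/\varepsilon$. Our main theorems (Section~\ref{sec:main}) have the following consequence.
\begin{corollary}\label{cor:separation}
There is an absolute constant $c>0$ with the following property. For $\varepsilon\in(0,1/4)$ and all $R$ large enough in terms of $\varepsilon$, some class $\Hcal$ with $\dc(\Hcal)\ge2^{R^c}$ is learned distribution-free to expected error $\varepsilon$, in time $R$, by each of Algorithms~\ref{alg:two} and~\ref{alg:three}.
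\end{corollary}
Reading an input takes time $d$, and every class on $d$ bits has dimension complexity at most $2^d$. Hence $\dc(\Hcal)\le2^R$, and only the constant $c$ can be improved.

Algorithm~\ref{alg:two} keeps the depth and the two stages of \citet{Barzilai}. It needs no injected noise, sign step, projection or block structure. Algorithm~\ref{alg:three} uses the update rule and the output rule of \citet{FKS}. Its network has biases and a non-Gaussian initialization chosen for the analysis, so for bias-free Gaussian networks we do not improve on \citet{CLW}.

Sections~\ref{sec:setting} and~\ref{sec:main} give the definitions and the theorems, and Section~\ref{sec:overview} explains the ideas. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:sgd}. Facts about the class itself are proved in the appendix.

\subsection{Related work}

\paragraph{Distribution-free separations.}
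\citet{Patel} gave a quasipolynomial separation for statistical query (SQ) algorithms, using the DNFs of \citet{RS}. This is also the class in \citet{Barzilai}. \citet{CLW} report a further SQ separation, due to Mausberg, whose runtime is polynomial in the size of the whole sign matrix.

Several of our ingredients appear in \citet{CLW}: the weighted Forster bound, a quadratic penalty for invalid encodings, and the use of inner products with positive examples up to polynomially many exceptions. They too exploit logistic saturation and early updates that switch neurons off. They extract a small real-valued signal through many layers. We place the signal in the \emph{parity} of an inner product, which one layer can read.

\paragraph{Sign rank and finite geometry.}
\citet{AMY} bounded the sign rank of projective geometries through their spectral gap, and we apply their argument to an affine part of the symplectic generalized quadrangle \citep{PayneThas}. \citet{Feldman} showed that lines in a finite plane are hard for distribution-free SQ learning. Our encoding has a bipartite Ramsey property for inner products modulo two, of the kind studied by \citet{PudlakRodl}.

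\paragraph{Features built from examples.}
Similarities to sampled examples serve as features in the theory of \citet{BBS}. Analyses of a single hidden-layer step are common for specific distributions \citep{Ba,Damian}. Discrete initial weights were used for sparse parities by \citet{DanielyMalach} and \citet{Barak}.

\section{Setting}\label{sec:setting}

\paragraph{General notation.}
We write $[n]=\{1,\dots,n\}$, $\ind[\cdot]$ for an indicator, $\one$ for the all-ones vector, and $\relu(t)=(t)_+=\max\{t,0\}$. Unmarked norms are Euclidean or spectral. Let $\mu$ be the law on $\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. It is symmetric, and it is uniform modulo two.

\paragraph{Distribution-free learning.}
The learner receives independent examples $(x,h^\star(x))$ with $x\sim\Dcal$ and returns a classifier $\hat h$. It learns $\Hcal$ \emph{distribution-free to expected error $\varepsilon$} if $\E\,\Prob_{x\sim\Dcal}[\hat h(x)\ne h^\star(x)]\le\varepsilon$ for all $h^\star\in\Hcal$ and all distributions $\Dcal$ on the whole cube $\{0,1\}^d$.

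\paragraph{The hypothesis class.}
Let $m\ge2$, $q:=2^m$ and $K:=72m$, and let $\F$ be the field with $q$ elements. A \emph{line} is one of the $q^3$ sets
\begin{equation}\label{eq:line}
 L=\{(t,\ l_1+l_2t,\ l_3+l_1t):t\in\F\}\subseteq\F^3,\qquad l_1,l_2,l_3\in\F.
\end{equation}
We embed the points of $\F^3$ in a cube as follows (see Appendix~\ref{app:code}).
\begin{proposition}[Encoding]\label{prop:code}
There is an injection $\enc:\F^3\to\{0,1\}^d$, with $2K\le d=O(m^3)$ and image $\Ccal$, such that:
\begin{enumerate}[label=(\roman*)]
\item Some quadratic polynomial $V$, with absolute coefficient sum at most $25d$, vanishes on $\Ccal$ and is at least $1$ on the rest of the cube.
\item For every line $L$ and all $u,x\in\enc(L)$, the integer $\ip ux$ is even.
\item For every line $L$ and every $U\subseteq\enc(L)$ with $|U|\ge K$, fewer than $K$ words of $\Ccal\setminus\enc(L)$ have even inner product with all of $U$.
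\end{enumerate}
\end{proposition}
Our class on $\{0,1\}^d$ is
\[
 \Hcal_m:=\{x\mapsto2\cdot\ind[x\in\enc(L)]-1:\ L\text{ is a line}\}.
\]
Its dimension complexity is exponential in $m$ (see Appendix~\ref{app:dc}).
\begin{proposition}\label{prop:dc}
For all $m\ge2$, $\dc(\Hcal_m)\ge2^{(m-1)/2}$.
\end{proposition}

\paragraph{The networks.}
All hyperparameters are functions of $M:=\lceil100d/\varepsilon\rceil$, listed in Table~\ref{tab:params} in the appendix. The two-layer network is
\begin{equation}\label{eq:two}
 F(x)=a_0+\sum_{j=1}^Ja_j\relu(\ip{w_j}x+b_j).
\end{equation}
Its parameters are drawn independently, with
\[
 w_j\sim\mu^d,\quad b_j\sim\Unif[-d-1,d+1],\quad a_j\sim\Unif[-1/J,1/J],\quad a_0\sim\Unif[-1,1].
\]
The three-layer network, with $W\in\R^{N\times d}$, is
\begin{equation}\label{eq:three}
 F(x)=\sum_{k=1}^Ja_k\relu\bigl(\ip{v_k}{\relu(Wx+b)}+c_k\bigr).
\end{equation}
Initially $W=\gamma\overline W$, $b=M\gamma\one$ and $v_k=\nu\bar v_k$, where the entries of $\overline W$ and $\bar v_k$ have law $\mu$. Each $c_k$ is uniform on $[-B\gamma,B\gamma]$. Each $a_k$ equals $-\gamma/\eta$ with probability $M^4/J$ and is zero otherwise. All these draws are independent.

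\paragraph{Training algorithms.}
Both algorithms use the logistic loss $\ell(y,f)=\log(1+e^{-yf})$. Neither is given the encoding.

\begin{algorithm}[ht]
\caption{Two-stage training of the network \eqref{eq:two}}\label{alg:two}
\textbf{Stage 1.} Draw examples $(u_s,y_s)_{s\in[B]}$. Update all $(w_j,b_j)$ by one gradient step of size $\eta_0$ on the loss $\frac1B\sum_s\ell(y_s,F(u_s))$.

\textbf{Stage 2.} Run $T$ steps of single-example SGD with step size $\eta$ on $(a_0,\dots,a_J)$, using fresh examples.

\textbf{Output.} Predict by the sign of the average of the $T$ networks at which the Stage-2 gradients were taken.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Ordinary SGD on the network \eqref{eq:three}}\label{alg:three}
Let $F_0$ be the initial network. For $t=1,\dots,T$, draw an example $(x_t,y_t)$, and obtain $F_t$ by one gradient step of size $\eta$ on $\ell(y_t,F_{t-1}(x_t))$ in all parameters simultaneously.

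\textbf{Output.} Predict by the sign of $\sum_{t=T/2}^TF_t(x)$.
\end{algorithm}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $\varepsilon\in(0,1/4)$. Algorithm~\ref{alg:two} learns $\Hcal_m$ distribution-free to expected error $\varepsilon$. Its numbers of parameters, examples and arithmetic operations are all $(m/\varepsilon)^{O(1)}$.
\end{theorem}

For the same bounds $d=O(m^3)$ and $\dc\ge2^{\Omega(m)}$, the main theorem of \citet{Barzilai} has runtime $\exp(O(m^{2/3}\log^2(m/\varepsilon)))$. One more layer removes the division into stages.

\begin{theorem}\label{thm:sgd}
The statement of Theorem~\ref{thm:main} also holds for Algorithm~\ref{alg:three}.
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Let $C$ be such that both runtimes are at most $(m/\varepsilon)^C$, and take $m=\lfloor R^{1/(2C)}\rfloor$. Both runtimes are at most $R$ once $R\ge\varepsilon^{-2C}$. For large $R$, Proposition~\ref{prop:dc} gives $\dc(\Hcal_m)\ge2^{R^{1/(3C)}}$.
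\end{proof}

Unlike the DNFs of \citet{Patel}, our class is exponentially hard for SQ algorithms (see Appendix~\ref{app:sq}). Recall that such an algorithm sees only expectations of $[-1,1]$-valued functions of an example, each up to an additive tolerance.

\begin{proposition}\label{prop:sq}
An SQ algorithm for $\Hcal_m$ with $Q$ queries of tolerance $\tau$ has worst-case expected error at least $\frac12-2^{-m/2}-2^{-m}Q/\tau^2$.
\end{proposition}

\section{Proof Overview}\label{sec:overview}

Suppose that we have seen a set $U$ of at least $K$ positive examples. By Proposition~\ref{prop:code}, an input $x$ is positive exactly when it passes three tests: $V(x)=0$, all the numbers $\ip ux$ with $u\in U$ are even, and $x$ is not one of fewer than $K$ exceptions. If a large sample contains few distinct positives, then memorizing them is enough.

The first and third tests are available from random features. The second has to be learned. A gradient step adds to each neuron a weighted sum of the examples on which it is active. The initial network is almost constant, so the weights in this sum take essentially two values, one for each label. The new preactivation is therefore close to
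\[
 b+\ip wx+\alpha\bigl(gI^+(x)-(1-g)I^-(x)\bigr),
\]
where $I^\pm(x)$ are polynomially bounded integers, formed from inner products with the active positive and negative examples. For typical $g$, the bracket determines both integers. Each possible value of $(\ip wx,I^+,I^-)$ puts the kink of the ReLU on a different line in the $(b,\alpha)$-plane. There are only polynomially many such lines, so a polynomial number of neurons can tell them apart. In particular, they can read $I^+(x)$ modulo two.

The argument has the following parts.
\begin{itemize}
\item Section~\ref{sec:stage1} computes the neurons after Stage~1.
\item Section~\ref{sec:tests} turns the three tests into a predictor with small loss.
\item Sections~\ref{sec:read} and~\ref{sec:finish} express this predictor through the trained neurons and analyze Stage~2.
\item Section~\ref{sec:sgd} shows that in the three-layer network two stages arise without a schedule. A few neurons pass gradients to the first layer until $B$ positive examples have switched them off.
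\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $h^\star\in\Hcal_m$ and $\Dcal$. We have $M\ge400d$ and $B=M^3$. The exponent in $M^{O(1)}$ is always absolute; it does not depend on the constants $C_1,C_2$ of Table~\ref{tab:params}. For a function $f$, let $\Lcal(f):=\E_x\ell(h^\star(x),f(x))$ and $\hinge(f):=\E_x(1-h^\star(x)f(x))_+$, where $x\sim\Dcal$. The sign of $f$ has error at most $\Lcal(f)/\log2$, however ties are broken. Since $\ell$ is $1$-Lipschitz and decreasing in $yf$,
\begin{equation}\label{eq:scale}
 \Lcal(f\log M)\le1/M+\hinge(f)\log M.
\end{equation}
We also use the regret bound of online gradient descent \citep{Zinkevich}. For any labels $y_t$ and vectors $\norm{\phi_t}\le G$, the iterates $a^{(t+1)}=a^{(t)}-\eta\nabla_a\ell(y_t,\ip{a^{(t)}}{\phi_t})$ satisfy, for every $a^*$,
\begin{equation}\label{eq:ogd}
 \sum_{t=1}^n\ell(y_t,\ip{a^{(t)}}{\phi_t})\le\sum_{t=1}^n\ell(y_t,\ip{a^*}{\phi_t})+\frac{\norm{a^{(1)}-a^*}^2}{2\eta}+\frac{\eta nG^2}2.
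\end{equation}

\subsection{Stage 1 writes sums of examples into the neurons}\label{sec:stage1}

In this section $w_j,b_j,a_j,a_0$ denote initial values. Put $g:=1/(1+e^{a_0})$ and $\alpha_j:=\eta_0a_j/B$, so that $\alpha_j\sim\Unif[-M^{11},M^{11}]$. Almost surely each bias lies in a \emph{cell} $(-k,1-k)$ with $k\in\{-d,\dots,d+1\}$. A neuron with weight $w$ and bias in this cell is active on $u$ exactly when $\ip wu\ge k$. Define
\[
 I^\pm_{w,k}(x):=\sum_{s:\ y_s=\pm1,\ \ip w{u_s}\ge k}(1+\ip{u_s}x)\ \in\{0,\dots,M^4\}.
\]
The \emph{ideal preactivation} of a neuron $(w,b,\alpha)$ with $b$ in cell $k$ is
\begin{equation}\label{eq:ideal}
 \bar z(x):=b+\ip wx+\alpha\bigl(gI^+_{w,k}(x)-(1-g)I^-_{w,k}(x)\bigr).
\end{equation}

\begin{lemma}[Trained neurons]\label{lem:step}
Let $z_j(x)$ be the preactivation of neuron $j$ after Stage~1. For every $x$, both $|z_j(x)|$ and $|\bar z_j(x)|$ are at most $2M^{15}$. Conditional on the batch and on $a_0$,
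\[
 \E\max_j|z_j(x)-\bar z_j(x)|\le M^{16}/\sqrt J.
\]
\end{lemma}
\begin{proof}
Let $F_0$ be the initial network and let $b_j$ lie in cell $k$. The gradient step gives
\[
 z_j(x)=b_j+\ip{w_j}x+\alpha_j\sum_{s:\ \ip{w_j}{u_s}\ge k}\frac{y_s(1+\ip{u_s}x)}{1+e^{y_sF_0(u_s)}}.
\]
Replacing each $F_0(u_s)$ by $a_0$ gives $\bar z_j(x)$. This proves the first claim and shows that $|z_j(x)-\bar z_j(x)|\le M^{11}(d+1)\sum_s|F_0(u_s)-a_0|$. Each $F_0(u_s)-a_0$ is a sum of $J$ independent centered terms bounded by $(2d+1)/J$. Its expected absolute value is thus at most $(2d+1)/\sqrt J$.
\end{proof}

\begin{definition}[Generic bias]
The output bias $a_0$ is \emph{generic} if $|gi-(1-g)i'|\ge M^{-10}$ for all integer pairs $(i,i')\ne(0,0)$ with $|i|,|i'|\le M^4$.
\end{definition}
\begin{lemma}\label{lem:generic}
The bias $a_0$ is generic with probability at least $1-1/M$.
\end{lemma}
\begin{proof}
We have $gi-(1-g)i'=g(i+i')-i'$. This is a nonzero integer if $i+i'=0$. Every other pair excludes an interval of values of $g$ of length at most $2M^{-10}$. The density of $g$ is at most $3$, and there are at most $9M^8$ pairs. The failure probability is therefore at most $54/M^2$.
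\end{proof}

\subsection{Three tests determine the label}\label{sec:tests}

Given inputs $u_1,\dots,u_B$, let $U$ be the set of positive inputs that occur an odd number of times among them.

\begin{definition}[Parity test]
A \emph{parity test} is a function $\pi:\{0,1\}^d\to[0,\infty)$ that vanishes on all positive inputs and satisfies $\pi(x)\ge1$ whenever $\ip ux$ is odd for some $u\in U$.
\end{definition}

If $|U|\ge K$, let $E$ be the set of negative words of $\Ccal$ that have even inner product with all of $U$. Then $|E|<K$ by Proposition~\ref{prop:code}(iii). For a parity test $\pi$, define
\begin{equation}\label{eq:target}
 f^\star(x):=\begin{cases}
 1-2\pi(x)-2V(x)-2\cdot\ind[x\in E]&\text{if }|U|\ge K,\\
 -1+2\cdot\ind[x\text{ is a positive input among }u_1,\dots,u_B]&\text{if }|U|<K.
 \end{cases}
\end{equation}

\begin{lemma}[The tests have small loss]\label{lem:target}
Let $u_1,\dots,u_B$ be i.i.d.\ from $\Dcal$, or i.i.d.\ from $\Dcal$ conditioned on a positive label. For any choice of parity test, $\E\hinge(f^\star)\le M^{-2}$.
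\end{lemma}
\begin{proof}
If $|U|\ge K$, then $h^\star f^\star\ge1$ on the whole cube. If $|U|<K$, the loss is $2$ on unseen positive inputs and zero elsewhere. Draw $B+1$ inputs from the law of the $u_s$. Call an index \emph{bad} if its input is positive and occurs only once, and the other $B$ inputs give $|U|<K$. If some index is bad, then at most $K$ positive inputs occur an odd number of times among all $B+1$. Different bad indices carry different such inputs, so there are at most $K$ bad indices.

By exchangeability, the last index is bad with probability at most $K/(B+1)$. The expected loss under the sampling law is thus at most $2K/(B+1)\le M^{-2}$. Negative inputs incur no loss, so the bound for the conditioned law implies the bound for $\Dcal$.
\end{proof}

All terms of \eqref{eq:target} other than $\pi$ can be written with random directions. Call a matrix $W\in\{-1,0,1\}^{n\times d}$, with $n\le M^4$, \emph{faithful} if its columns are linearly independent modulo two and $\norm{Wx}\ge\norm x$ for all $x\in\R^d$. This section needs only the identity matrix. The general case is used in Section~\ref{sec:sgd}.

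\begin{lemma}[Random directions]\label{lem:ridge}
Let $W$ be faithful, and let $f_0$ be $f^\star$ with the term $-2\pi$ omitted if it is present. There is a function $\Psi$ with $|\Psi|\le M^{O(1)}$ such that $f_0(x)=\E_{v\sim\mu^n}\Psi(v,\ip v{Wx})$ for all $x\in\{0,1\}^d$.
\end{lemma}
\begin{proof}
The function $f_0$ combines a constant, $V$, and at most $B$ point indicators, with coefficients bounded by $2$. Since $v$ is uniform modulo two,
\[
 \ind[x=u]=\E_v(-1)^{\ip v{Wx}-\ip v{Wu}}.
\]
Put $z=Wx$. The pseudoinverse of $W$ has entries bounded by $1$, so $V(x)$ is a quadratic polynomial in $z$ with absolute coefficient sum at most $25dn^2$. Its monomials are given, for $i\ne i'$, by
\[
 z_i=2\E[v_i\ip vz],\qquad z_iz_{i'}=2\E[v_iv_{i'}\ip vz^2],\qquad z_i^2=2\E[(2v_i^2-1)\ip vz^2].
\]
Finally, $|\ip vz|\le nd$, so we may set $\Psi$ to zero beyond this range.
\end{proof}

\subsection{Trained neurons can read parities}\label{sec:read}

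Let $\beta_\tau(t)$ equal $-\tau^{-2}$ for $|t|\le\tau$, equal $\tau^{-2}$ for $\tau<|t|\le2\tau$, and vanish elsewhere. Then
\begin{equation}\label{eq:bump}
 \int\beta_\tau(t)\,dt=\int t\beta_\tau(t)\,dt=0,\qquad\int\beta_\tau(t)\relu(t)\,dt=1.
\end{equation}
Fix a generic $a_0$. Let $\mathcal P$ be the set of pairs $(i,\zeta)$ where $i\in\{-d,\dots,d\}$ and $\zeta=gI^+-(1-g)I^-$ with $I^\pm\in\{0,\dots,M^4\}$. We have $|\mathcal P|\le M^9$ and $|\zeta|\le M^4$. Different pairs $(I^+,I^-)$ give values of $\zeta$ at least $M^{-10}$ apart.

\begin{lemma}[Isolating one kink]\label{lem:kink}
For each cell and each $(i,\zeta)\in\mathcal P$ with $\zeta\ne0$, there is a function $\chi(b,\alpha)$, bounded by $M^{87}$ and supported where $b$ is in the cell and $|\alpha|\le M^{11}$, such that
\[
 \iint\chi(b,\alpha)\relu(b+i'+\alpha\zeta')\,db\,d\alpha=\ind[(i',\zeta')=(i,\zeta)]\qquad\text{for all }(i',\zeta')\in\mathcal P.
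\]
\end{lemma}
\begin{proof}
On the line $\alpha=-(b+i)/\zeta$, the preactivation of any other pair is $b+i'-(b+i)\zeta'/\zeta$. If $\zeta'=\zeta$, this is a nonzero integer. Otherwise it is affine in $b$, with slope at least $M^{-14}$ in absolute value. The set of $b$ at which some other pair has preactivation within $M^{-24}$ of zero thus has measure at most $M^9\cdot2M^{-10}<1/2$. Choose $b^*$ outside this set, in the middle half of the cell. The corresponding $\alpha^*=-(b^*+i)/\zeta$ satisfies $|\alpha^*|\le(2d+1)M^{10}\le M^{11}/2$.

With $\tau=M^{-29}$, define
\[
 \chi(b,\alpha):=\frac{\ind[|\alpha-\alpha^*|\le\tau]}{2\tau}\,\beta_\tau(b+i+\alpha\zeta).
\]
On its support, $|b-b^*|\le\tau(2+M^4)$, so the support lies in the required region. There, each preactivation differs from its value at $(b^*,\alpha^*)$ by at most $4\tau M^4<M^{-24}$. The ReLUs of the other pairs are therefore affine on the support. Integrating over $b$ first and using \eqref{eq:bump} proves the identity.
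\end{proof}

The activation patterns must be varied enough to expose a single odd inner product. This follows from the standard halving argument for sparse polynomials.

\begin{lemma}[An odd level]\label{lem:odd}
Let $O\subseteq\{0,1\}^d$ be nonempty and $w\sim\mu^d$. With probability at least $1/|O|$, there is $k\in\{-d,\dots,d\}$ for which $|\{u\in O:\ip wu\ge k\}|$ is odd.
\end{lemma}
\begin{proof}
It suffices that the Laurent polynomial $\sum_{u\in O}X^{\ip wu}$ be nonzero over $\F_2$, since its top degree can serve as $k$. We bound the probability of this by induction on $|O|$. The case $|O|=1$ is clear. Otherwise some coordinate $i$ splits $O$ into two nonempty parts, and the polynomial is $P_0+X^{w_i}P_1$, where $P_0,P_1$ do not depend on $w_i$. By induction on the smaller part, $(P_0,P_1)\ne(0,0)$ with probability at least $2/|O|$. In that case at most one value of $w_i$ makes the sum vanish, and this value has probability at most $1/2$.
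\end{proof}

\begin{proposition}[Exact representation]\label{prop:rep}
Fix the batch and a generic $a_0$. There are a parity test $\pi$ and a function $\psi(w,b,\alpha)$ with $|\psi|\le M^{O(1)}$ such that, over one randomly initialized neuron,
\[
 \E[\psi(w,b,\alpha)\relu(\bar z(x))]=f^\star(x)\qquad\text{for all }x\in\{0,1\}^d.
\]
\end{proposition}
\begin{proof}
Let $\Phi_{w,k}(i,I^+,I^-)$ be any functions bounded by $M^{O(1)}$ that vanish when $I^+=I^-=0$. For each $w$ and each cell $k$, add up the functions of Lemma~\ref{lem:kink} with weights $\Phi_{w,k}$, and divide by the constant density of $(b,\alpha)$. This gives $\psi$ with $|\psi|\le M^{O(1)}$ and
\begin{equation}\label{eq:span}
 \E[\psi\relu(\bar z(x))]=\E_w\sum_k\Phi_{w,k}\bigl(\ip wx,I^+_{w,k}(x),I^-_{w,k}(x)\bigr).
\end{equation}
In the cell $k=-d$ every example is active, so $(I^+,I^-)\ne(0,0)$ for every $x$. Hence $f_0$ has the form \eqref{eq:span}, by Lemma~\ref{lem:ridge} with the identity matrix.

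Let $n_{w,k}$ be the number of $s$ with $y_s=1$ and $\ip w{u_s}\ge k$, and put
\[
 \pi(x):=B\,\E_w\sum_k\ind\bigl[I^+_{w,k}(x)-n_{w,k}\text{ is odd}\bigr].
\]
This also has the form \eqref{eq:span}, because $I^+_{w,k}(x)=0$ forces $n_{w,k}=0$. Let $O:=\{u\in U:\ip ux\text{ is odd}\}$. Modulo two, $I^+_{w,k}(x)-n_{w,k}$ equals $|\{u\in O:\ip wu\ge k\}|$. If $x$ is positive, then $O$ is empty by Proposition~\ref{prop:code}(ii), and $\pi(x)=0$. If $O$ is nonempty, Lemma~\ref{lem:odd} gives $\pi(x)\ge B/|O|\ge1$. So $\pi$ is a parity test, and the claim follows by linearity.
\end{proof}

\subsection{Completing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For generic $a_0$, let $\psi_j:=\psi(w_j,b_j,\alpha_j)$ and $\hat f:=J^{-1}\sum_j\psi_j\relu(z_j)$. Given the batch and $a_0$, the terms $\psi_j\relu(\bar z_j(x))$ are i.i.d., are bounded by $M^{O(1)}$, and have mean $f^\star(x)$. A variance bound and Lemma~\ref{lem:step} give
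\[
 \E|\hat f(x)-f^\star(x)|\le M^{O(1)}/\sqrt J\le M^{-2},
\]
where the last step holds because $J=M^{C_2}$ with $C_2$ large.

Let $a^*:=\frac{\log M}J(0,\psi_1,\dots,\psi_J)$ if $a_0$ is generic, and $a^*:=0$ otherwise. For large $C_2$ we have $\norm{a^*}\le1$. Write $\phi(x):=(1,\relu(z_1(x)),\dots,\relu(z_J(x)))$. Lemmas~\ref{lem:generic} and~\ref{lem:target}, together with \eqref{eq:scale}, give
\[
 \E\,\Lcal(\ip{a^*}\phi)\le\frac1M+\frac{2\log M}{M^2}+\frac{\log2}M\le\frac3M.
\]
By Lemma~\ref{lem:step}, $\norm{\phi(x)}^2\le JM^{31}$. The initial output vector has norm at most $\sqrt2$, so its squared distance from $a^*$ is at most $6$. Take expectations in \eqref{eq:ogd}, using that the Stage-2 examples are fresh. By convexity, the averaged network has expected logistic loss at most
\[
 \frac3M+\frac3{\eta T}+\frac{\eta JM^{31}}2=\frac3M+\frac3{M^2}+\frac1{2M}\le\frac4M.
\]
Its expected error is thus at most $6/M\le\varepsilon$. Training takes $O(Jd(B+T))$ operations, which is $(m/\varepsilon)^{O(1)}$.
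\end{proof}

\section{Proof of Theorem~\ref{thm:sgd}}\label{sec:sgd}

Here $N=M^4$, $\nu=M^{-13}$, $\gamma=M^{-C_1}$, $T=2M^{C_1}$, $J=M^{C_2}$ and $\eta=1/(M^8J\gamma^2)$. The notation $\tO(\cdot)$ hides a power of $M$ whose exponent may depend on $C_1$ but not on $C_2$. A term $\tO(1/J)$ is therefore below any prescribed power of $1/M$ once $C_2$ is large.

\subsection{The first layer trains and then stops}

Call a second-layer neuron a \emph{trigger} if its initial output weight is nonzero, and a \emph{reader} otherwise. Let $\Tcal$ be the set of triggers, and let $c_k^0$ be the initial value of $c_k$. The \emph{lifetime} of trigger $k$ is $\lambda_k:=\lceil c_k^0/\gamma\rceil\le B$. For $s\in[B]$, put
\[
 \delta_s:=\sum_{k\in\Tcal:\ \lambda_k\ge s}\bar v_k\in\Z^N.
\]

\begin{lemma}[Good initialization]\label{lem:good}
With probability at least $1-1/M$, the initialization is \emph{good}, meaning that:
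\begin{enumerate}[label=(\roman*)]
\item $|\Tcal|\le2M^4$, and each $s\in[B]$ is the lifetime of some trigger;
\item for every trigger, $c_k^0$ is at distance at least $\gamma M^{-6}$ from $\gamma\Z$;
\item $\overline W$ is faithful, and $\delta_1,\dots,\delta_B$ are linearly independent modulo two.
\end{enumerate}
\end{lemma}
\begin{proof}
By Chebyshev's inequality and a union bound, (i) fails with probability at most $M^{-4}+Be^{-M/2}$. The expected number of triggers violating (ii) is $2M^{-2}$. Given (i), the differences $\delta_s-\delta_{s+1}$, with $\delta_{B+1}:=0$, are independent and uniform modulo two. So are the columns of $\overline W$. The two independence conditions thus fail with probability at most $2^{B-N}+2^{d-N}$. Finally, $\E\norm{\frac2N\overline W^\top\overline W-I}_F^2=d^2/N$. Hence $\overline W^\top\overline W\succeq\frac N4I$, except with probability $4d^2/N\le M^{-2}$.
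\end{proof}

Extend the examples to an infinite i.i.d.\ sequence, and let $u_1,u_2,\dots$ be the positive ones in order. Let $s(t)$ be the number of positives among the first $t$ examples, capped at $B$. For $0\le s\le B$, define
\[
 Y_s(x):=\sum_{r\le s}(1+\ip{u_r}x)\,\delta_r,\qquad\bar h_s(x):=\gamma\bigl(M\one+\overline Wx-\nu Y_s(x)\bigr).
\]
The ideal second-layer preactivations are
\[
 \bar z_{k,s}(x):=c_k^0-\gamma\,\ind[k\in\Tcal]\min\{s,(\lambda_k)_+\}+\nu\ip{\bar v_k}{\bar h_s(x)}.
\]
For a good initialization, $\norm{Y_s(x)}_\infty\le M^8$, and hence
\begin{equation}\label{eq:sizes}
 \bar h_s(x)\in[M\gamma/2,2M\gamma]^N,\qquad|\nu\ip{\bar v_k}{\bar h_s(x)}|\le2\gamma M^{-8}.
\end{equation}

\begin{lemma}[Trajectory]\label{lem:path}
Fix a good initialization and any sequence of examples. For all $t\le T$ and all inputs $x$:
\begin{enumerate}[label=(\alph*)]
\item Each preactivation of $F_t$ is within $M^{13}\gamma^3$ of its ideal value, given by $\bar h_{s(t)}(x)$ or $\bar z_{k,s(t)}(x)$.
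\item The first-layer preactivations lie in $(0,M^2\gamma]$, and the second-layer ones lie in $[-2B\gamma,2B\gamma]$. That of a trigger $k$ is at least $\gamma M^{-7}$ if $\lambda_k>s(t)$, and is negative otherwise.
\item $F_t(x)\le T$. If $s(t)<B$, then $F_t(x)\le T-J\gamma^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $C_1\ge11$ we have $M^{13}\gamma^3\le\gamma M^{-8}$. So, in each layer, (b) follows from (a), \eqref{eq:sizes} and Lemma~\ref{lem:good}(ii). Assume that all three claims hold before time $t$. Each step adds $\eta\sigma y\nabla F$ to the parameters, where $\sigma=1/(1+e^{yF})\in(0,1)$ is the \emph{gain}. We bound the parameters at times up to $t$, from the top layer down.

\emph{Output weights.} By (b), each $a_k$ has moved by at most $2B\gamma\eta T=\tO(1/J)$. Thus readers have $a_k=\tO(1/J)$, and triggers have $\eta a_k=-\gamma+\tO(1/J)\le-\gamma/2$.

\emph{Gains.} Up to and including the step on $u_B$, claim (c) gives $F\le-\log J$, for large $C_2$. During this period the gain is within $1/J$ of $1$ on positive examples, and is at most $1/J$ on negative ones. Afterwards no trigger is active, so triggers neither receive nor transmit gradients.

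\emph{Readers.} Since $\eta=\tO(1/J)$, the parameters $v_k,c_k$ of a reader have moved by $\tO(1/J^2)$. All readers together have contributed $\tO(1/J)$ to each entry of $W$ and $b$.

\emph{Triggers.} For $s\le B$, trigger $k$ is active on $u_s$ exactly when $\lambda_k\ge s$. Hence
\[
 c_k=c_k^0-\gamma\min\{s(t),(\lambda_k)_+\}+\tO(1/J),\qquad
 \norm{v_k-\nu\bar v_k}_\infty\le B\gamma\cdot M^2\gamma+\tO(1/J)\le2M^5\gamma^2.
\]

\emph{First layer.} All its neurons are active at every step. For $s\le B$, the step on $u_s$ therefore adds $-\gamma\nu\delta_s$ to $b$ and $-\gamma\nu\delta_su_s^\top$ to $W$, with entrywise error at most $|\Tcal|\gamma\cdot2M^5\gamma^2+\tO(1/J)$. All other steps together add $\tO(1/J)$. The total entrywise error is at most $5M^{12}\gamma^3$. As $5(d+1)\le M$, this proves (a) and (b) for the first layer at time $t$.

In the second layer, the error is now at most
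\[
 N\bigl(2M^5\gamma^2\cdot M^2\gamma+\nu M^{13}\gamma^3\bigr)+\tO(1/J)\le M^{13}\gamma^3.
\]
This completes (a) and (b). The readers contribute at most $J\cdot2B\gamma\eta T\cdot2B\gamma\le T$ to $F_t$, and the triggers contribute nonpositive terms. If $s(t)<B$, a trigger of lifetime $B$ contributes at most $-\frac\gamma{2\eta}\cdot\gamma M^{-7}\le-J\gamma^4$. This proves (c).
\end{proof}

\subsection{The readers represent the three tests}

\begin{lemma}\label{lem:readers}
Fix $u_1,\dots,u_B$, the matrix $\overline W$ and the triggers, and suppose that the initialization is good. There are a parity test $\pi$ and a function $\psi$ with $|\psi|\le M^{O(1)}/\gamma$ such that, over the initialization of a reader $k$,
\[
 \E[\psi(\bar v_k,c_k^0)\relu(\bar z_{k,B}(x))]=f^\star(x)\qquad\text{for all }x\in\{0,1\}^d.
\]
\end{lemma}
\begin{proof}
Write $v=\bar v_k$. Then $\bar z_{k,B}(x)=\gamma\nu^2(\xi+n_v(x))$, where $\xi\sim\Unif[-M^{29},M^{29}]$ is independent of $v$, and
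\[
 n_v(x):=M^{14}\ip v\one+M^{13}\ip v{\overline Wx}-\ip v{Y_B(x)}
\]
is an integer of absolute value at most $2M^{18}$. By \eqref{eq:bump}, $\int\beta_{1/2}(\xi+i)\relu(\xi+n)\,d\xi=\ind[n=i]$ for all integers $i,n$. Summing over $|i|\le2M^{18}$, we can represent every function $\E_v\Phi(v,n_v(x))$ with $|\Phi|\le M^{O(1)}$, using a coefficient bounded by $M^{O(1)}/\gamma$.

Since $|\ip v{Y_B(x)}|\le M^{12}$, the pair $(v,n_v(x))$ determines both $\ip v{\overline Wx}$ and $\ip v{Y_B(x)}$. The first number gives $f_0$, by Lemma~\ref{lem:ridge}. After subtracting $\sum_s\ip v{\delta_s}$, the second gives
\[
 \pi(x):=2\,\Prob_v\Bigl[\Bigl\langle v,\sum_{s\le B}\ip{u_s}x\,\delta_s\Bigr\rangle\text{ is odd}\Bigr].
\]
The $\delta_s$ are linearly independent modulo two. So $\pi(x)$ is $1$ if some $\ip{u_s}x$ is odd, and is $0$ otherwise. By Proposition~\ref{prop:code}(ii), it is a parity test.
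\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Initializations that are not good contribute at most $1/M$ to the expected error, so we restrict all expectations to good ones. Let $p_+$ be the probability of a positive label, and let $t^*$ be the time at which $u_B$ is drawn ($t^*=\infty$ if $p_+=0$).

If $t^*>T/2$, Lemma~\ref{lem:path}(c) bounds $\sum_{t=T/2}^TF_t(x)$ by $(T+1)T-J\gamma^4<0$. The output is then the constant $-1$, whose error is $p_+$. For $p_+>0$ we have $\E t^*=B/p_+$. By Markov's inequality, this case contributes at most $2B/T\le1/M$.

Now let $p_+>0$, so that $u_1,\dots,u_B$ are i.i.d.\ from $\Dcal$ conditioned on a positive label. Given these examples, $\overline W$ and the triggers, the $J'\ge J/2$ readers are i.i.d. Put
\[
 \hat f:=\frac1{J'}\sum_{k\notin\Tcal}\psi_k\relu(\bar z_{k,B}),\qquad a_k^*:=\frac{\psi_k\log M}{J'},\qquad\text{where }\psi_k:=\psi(\bar v_k,c_k^0).
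\]
Each term $\psi_k\relu(\bar z_{k,B})$ is bounded by $M^{O(1)}$. Lemmas~\ref{lem:target} and~\ref{lem:readers} therefore give $\E\hinge(\hat f)\le M^{-2}+M^{O(1)}/\sqrt J\le2M^{-2}$.

Suppose that $t^*\le T/2$. For $t\ge t^*$, only readers can be active in the second layer. So $F_t=\ip{a^{(t)}}{\phi_t}$, where $a^{(t)}$ and $\phi_t$ collect the readers' output weights and activations. The weights $a^{(t)}$ follow online gradient descent on the vectors $\phi_t(x_{t+1})$. For large $C_1$, Lemma~\ref{lem:path}(a) gives
\[
 \bigl|\ip{a^*}{\phi_t(x)}/\log M-\hat f(x)\bigr|\le M^{O(1)}\gamma^2\le M^{-2}\qquad\text{for all }x.
\]
By Lemma~\ref{lem:path}(b), $\eta\norm{\phi_t(x)}^2\le4\eta JB^2\gamma^2=4M^{-2}$. The gains up to time $t^*$ sum to at most $2B$, so $|a_k^{(t^*)}|\le4B^2\gamma\eta$ for each reader. Also $\norm{a^*}^2\le M^{O(1)}/(J\gamma^2)$. It follows that $\norm{a^{(t^*)}-a^*}^2/\eta\le M^{O(1)}$.

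Apply \eqref{eq:ogd} to the times $t^*,\dots,T$, and take expectations given the initialization and the examples up to the stopping time $t^*$. These data determine $a^*$, and each $x_{t+1}$ is independent of the past. With \eqref{eq:scale}, the conditional expectation of $\sum_{t=t^*}^T\Lcal(F_t)$ is at most
\[
 (T+1)\Bigl(\frac1M+\bigl(\hinge(\hat f)+M^{-2}\bigr)\log M+\frac2{M^2}\Bigr)+M^{O(1)}.
\]
For large $C_1$, the expectation of this bound is at most $3(T+1)/M$. Losses are nonnegative, so we may discard the terms with $t<T/2$. By convexity, the case $t^*\le T/2$ contributes at most $6/M$ to the expected logistic loss of the averaged score, and hence at most $9/M$ to the expected error.

The total is at most $11/M\le\varepsilon$. Training takes $O(TN(d+J))$ operations, which is $(m/\varepsilon)^{O(1)}$.
\end{proof}

\section{Discussion}

A polynomial-time network can be exponentially smaller than any fixed feature map for the class it learns, even in the distribution-free setting. Two layers and one hidden-layer gradient step are enough. The gap is also present when both sides are scored by logistic loss. A map $\varphi$ of dimension below $\dc(\Hcal_m)$ fails to separate some $h\in\Hcal_m$, so by Gordan's theorem some distribution has $\E[h(x)\varphi(x)]=0$. Under that distribution, Jensen's inequality shows that every linear predictor has loss at least $\log2$, while Algorithm~\ref{alg:two} reaches expected loss at most $4/M$.

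Our class is built for the purpose, and our polynomial exponents are large. Both proofs rely on discrete initial weights, and Theorem~\ref{thm:sgd} also relies on a sparse, nonpositive output layer. Whether bias-free Gaussian networks achieve an exponential separation under ordinary SGD remains open.

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Choice of the Hyperparameters}

The integers $C_1$ and $C_2$ in Table~\ref{tab:params} are universal. We first take $C_1$ large compared with the absolute exponents written as $M^{O(1)}$. This fixes the exponents hidden by $\tO(\cdot)$, and we then take $C_2$ large compared with those.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Symbol & Role & Algorithm~\ref{alg:two} & Algorithm~\ref{alg:three}\\
\midrule
$B$ & Examples written into the features & $M^3$ & $M^3$\\
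$J$ & Width of the last hidden layer & $M^{C_2}$ & $M^{C_2}$\\
$N$ & Width of the extra layer & -- & $M^4$\\
$\gamma,\ \nu$ & Initial scales & -- & $M^{-C_1},\ M^{-13}$\\
$\eta_0$ & Stage-1 step size & $M^{11}BJ$ & --\\
$\eta$ & SGD step size & $1/(JM^{32})$ & $1/(M^8J\gamma^2)$\\
$T$ & SGD steps & $JM^{34}$ & $2M^{C_1}$\\
\bottomrule
\end{tabular}
\caption{Hyperparameters in terms of $M=\lceil100d/\varepsilon\rceil$.}\label{tab:params}
\end{table}

\section{Deferred Proofs}

For $p,p'\in\F^3$, let $\omega(p,p'):=p_3+p_3'+p_1p_2'+p_2p_1'$. If $p(t)$ is the point with parameter $t$ on the line \eqref{eq:line}, then
\begin{equation}\label{eq:omega}
 \omega(p(t),p')=t\,(p_2'+l_1+l_2p_1')+(p_3'+l_3+l_1p_1').
\end{equation}
The field has characteristic two, so this vanishes for all $t$ when $p'\in L$, and for at most one $t$ when $p'\notin L$. Let $\Tr:\F\to\F_2$ be the trace.

\subsection{Proof of Proposition~\ref{prop:code}}\label{app:code}

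\paragraph{A random tag.}
Identify $\F^{24}$ with the field of order $q^{24}$, and view $\F^3$ as a subset of it. Let $\rho:\F^3\to\F^{24}$ evaluate a uniformly random polynomial of degree less than $2K$ over this field. Its values at any $2K$ distinct points are independent and uniform. With $\cdot$ the dot product over $\F$, put
\[
 G(p,p'):=\Tr\bigl(\omega(p,p')\,\rho(p)\cdot\rho(p')\bigr).
\]
Fix a line $L$ and sets $S\subseteq L$ and $S'\subseteq\F^3\setminus L$, both of size $K$. We bound the probability that $G$ vanishes on $S\times S'$. Let $D:=24m=K/3$, the dimension of $\F^{24}$ over $\F_2$.

For $p'\in S'$, at least $K-1$ of the vectors $\omega(p,p')\rho(p)$, $p\in S$, are independent and uniform, by \eqref{eq:omega}. There are at most $2^{D^2/2}$ subspaces of dimension $D/2$. So the $\F_2$-span of these vectors has dimension at most $D/2$ with probability at most
\[
 2^{D^2/2-(K-1)D/2}\le2^{-KD/4}=q^{-6K}.
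\]
Condition on values of $\rho$ on $S$ for which all $K$ spans have larger dimension. For $G$ to vanish on $S\times S'$, each $\rho(p')$ must be orthogonal to its span under the nondegenerate form $\Tr(\xi\cdot\xi')$. This has probability at most $2^{-KD/2}\le q^{-6K}$.

There are at most $q^{3+K+3K}\le q^{5K}$ triples $(L,S,S')$. The probability that $G$ vanishes on $S\times S'$ for some triple is thus at most $(K+1)q^{-K}<1$. Fix a $\rho$ for which this happens for no triple.

\paragraph{Binary inner products.}
Let $e_1(p)\in\{0,1\}^{48m}$ list the coordinates of $(p_3\rho(p),p_1\rho(p))$ in a basis of $\F$ over $\F_2$. Let $e_2(p)$ list those of $(\rho(p),p_2\rho(p))$ in the trace-dual basis. For $e:=(e_1,e_2,e_1\oplus e_2)\in\{0,1\}^{2K}$, we have
\[
 \ip{e(p)}{e(p')}\equiv\ip{e_1(p)}{e_2(p')}+\ip{e_2(p)}{e_1(p')}\equiv G(p,p')\pmod2.
\]

\paragraph{Checking validity.}
By Horner's rule, $e(p)$ is computed from the bits of $p$ and a constant $1$ by $O(m^3)$ AND and XOR gates. Implement each gate by a half adder. Its inputs $i,i'$, carry bit $c$ and sum bit $s$ are characterized by the integer equation $i+i'=2c+s$. Let $\kappa(p)$ list all wire values, including the inputs, and set
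\[
 \enc(p):=(e(p),\kappa(p),\kappa(p)).
\]
This map is injective. The repeated block adds an even number to every inner product, so $\ip{\enc(p)}{\enc(p')}\equiv G(p,p')$ modulo two. Now (ii) follows from \eqref{eq:omega}, and (iii) follows from the choice of $\rho$.

The image $\Ccal$ is the set of Boolean solutions of the gate equations, the equation for the constant wire, and the equations stating that copies agree. There are at most $d$ such affine equations, each with integer coefficients of absolute sum at most $5$. The sum of their squared residuals is the polynomial $V$ in (i).\qed

\subsection{Proof of Proposition~\ref{prop:dc}}\label{app:dc}

We use the following bound of \citet[Theorem~3]{Forster}. If a real $n\times n$ matrix $\Gamma$ has all entries at least $1$ in absolute value, then every matrix with the same signs has rank at least $n/\norm\Gamma$.

Let $A$ be the $q^3\times q^3$ incidence matrix of lines and points. All its row and column sums equal $q$. Distinct points with $p_1=p_1'$ share no line. If $p_1\ne p_1'$, exactly one line through $p$ matches the first two coordinates of $p'$, and by \eqref{eq:omega} it contains $p'$ exactly when $\omega(p,p')=0$. Hence
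\[
 A^\top A=qI+Z-Z',\qquad Z_{pp'}:=\ind[\omega(p,p')=0],\qquad Z'_{pp'}:=Z_{pp'}\ind[p_1=p_1'].
\]
The matrix $Z'$ indicates equality of the pairs $(p_1,p_3+p_1p_2)$, so it is positive semidefinite. Expanding in additive characters gives $Z=\sum_{\lambda\in\F}H_\lambda\otimes\Pi_\lambda$, where
\[
 H_\lambda:=\bigl[(-1)^{\Tr(\lambda(p_1p_2'+p_2p_1'))}\bigr],\qquad\Pi_\lambda:=\tfrac1q\bigl[(-1)^{\Tr(\lambda(p_3+p_3'))}\bigr].
\]
The $\Pi_\lambda$ are mutually orthogonal projections. For $\lambda\ne0$, $H_\lambda$ is a Hadamard matrix of order $q^2$ and has norm $q$. The term with $\lambda=0$ is $\one\one^\top/q$. Therefore
\begin{equation}\label{eq:gap}
 \norm{Af}^2\le2q\norm f^2\qquad\text{whenever }f\perp\one.
\end{equation}
The matrix $\Gamma:=q^2A-\one\one^\top$ has the signs of $\Hcal_m$ on $\Ccal$, and its entries are at least $1$ in absolute value. It annihilates $\one$, so \eqref{eq:gap} gives $\norm\Gamma\le q^2\sqrt{2q}$. Thus $\dc(\Hcal_m)\ge q^3/\norm\Gamma\ge\sqrt{q/2}$.\qed

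\subsection{Proof of Proposition~\ref{prop:sq}}\label{app:sq}

We use the standard reference-distribution argument, as in \citet{Feldman}. Let $P_L$ draw $x$ from the equal mixture of the uniform laws on $\enc(L)$ and on $\Ccal$, and label it according to $L$. Let $P_0$ draw $x$ uniformly from $\Ccal$, with an independent uniform label. For a query $\phi$, the difference $\E_{P_L}\phi-\E_{P_0}\phi$ is within $q^{-2}$ of
\[
 \tfrac12\bigl(\E_{x\in\enc(L)}\phi(x,1)-\E_{x\in\Ccal}\phi(x,1)\bigr).
\]
By \eqref{eq:gap}, the root mean square of the difference over a uniform line $L$ is at most $(2q)^{-1/2}+q^{-2}\le q^{-1/2}$.

Fix the algorithm's random choices, and answer each query by its value under $P_0$. By Markov's inequality, all these answers are valid for all but a fraction $Q/(q\tau^2)$ of the lines. The resulting classifier has error $1/2$ under $P_0$. Its error indicator is itself a query, so its average error under $P_L$ is at least $1/2-q^{-1/2}$. Subtracting the exceptional fraction and averaging over the random choices proves the claim.\qed

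\end{document}
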